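\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\hx}{\widehat{\boldsymbol{x}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Rc}{R_{\rm crit}}
\newcommand{\Ec}{E_{\rm crit}}
\newcommand{\oR}{\overline{R}}
\newcommand{\ot}{\overline{\tau}}
\newcommand{\sect}[1]{\bigskip\begin{center}{\large\bf #1}\end{center}}
\newcommand{\fin}{$\qquad\blacktriangle$}

\begin{document}

\begin{center}
{\large\bf UNION BOUND AND RELIABILITY FUNCTION OF THE GAUSSIAN
CHANNEL: A SHORT PROOF OF BURNASHEV'S THEOREMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
Burnashev's upper bounds for the reliability function of the Gaussian
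channel with equal-energy codewords are given a short proof. It covers
all signal-to-noise ratios and includes the exact value of that
function on an interval below the critical rate. The main step,
deduced from Stam's inequality, shows that the maximal error
probability of a code is, up to a subexponential factor, at least the
smaller of its union bound and the sphere-packing bound at the
critical rate.
\end{quotation}

\sect{\S\;1. Introduction and main results}

A codeword $\x\in\mathbb{R}^n$ sent over the Gaussian channel is
received as $\x+\Z$, where $\Z$ is a standard Gaussian vector. We
write $(\x,\y)$ for the inner product and $S^{n-1}$ for the unit
sphere. Fix $A>0$. A {\it code} consists of $M\ge2$ equiprobable
codewords $\x_1,\ldots,\x_M$ with $\|\x_i\|^2=An$. Let
$P_{\rm e}(R,A,n)$ be the least average error probability of a code
with $M=\lceil e^{Rn}\rceil$. Our subject is the reliability function
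$$
E(R,A)=\limsup_{n\to\infty}\frac1n\ln\frac1{P_{\rm e}(R,A,n)}\,.
$$

Put
$$
\begin{gathered}
C=\frac12\ln(1+A)\,,\qquad \Rc=\frac12\ln\frac{2+A+\sqrt{A^2+4}}4\,,\\
E_{\rm sp}(R,A)=\frac{A-g\sqrt{B}}2-\ln g+R\,,\qquad
B=A(1-e^{-2R})\,,\quad g=\frac{\sqrt B+\sqrt{B+4}}2\,,
\end{gathered}
$$
and $\Ec=E_{\rm sp}(\Rc,A)$. Shannon \cite{Sh} showed that
\begin{equation}\label{sh1}
E(0,A)=A/4\,;\qquad E(R,A)=E_{\rm sp}(R,A)\,,\quad \Rc\le R\le C\,,
\end{equation}
where $E(0,A)$ is the limit as $R\to0$. He also proved the random
coding bound
\begin{equation}\label{sh2}
E(R,A)\ge\Ec+\Rc-R\,,\qquad 0\le R\le\Rc\,.
\end{equation}

Upper bounds for $R<\Rc$ were improved in \cite{SGB,KL}, and later, by
means of the distance distribution (spectrum) of a code, in
\cite{ABL,Bur00,BM,BHL}. Barg and McGregor \cite{BM} observed that,
under a restriction on $A$, such bounds meet (\ref{sh2}) on an
interval below $\Rc$. Burnashev \cite{Bur07} gave the two theorems
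below, which together cover all $A>0$. To state them, let
$$
R(t)=(1+t)\ln(1+t)-t\ln t\,,\qquad
\tau(t)=\frac{2\sqrt{t(1+t)}}{1+2t}\,,\qquad t\ge0\,.
$$
Both functions increase. Define $t_R$ by $R(t_R)=R$ and put
$\tau_R=\tau(t_R)$. The rate $\oR_1$ is determined by
$$
\tau_{\oR_1}=\ot_1\,,\qquad \ot_1=\frac A{2+\sqrt{4+A^2}}\,.
$$

\medskip

{T h e o r e m\; 1} \cite{Bur07}. {\it Let $A>0$. Then
\begin{equation}\label{t1a}
E(R,A)=\begin{cases}
\Ec+\Rc-R\,,&\oR_1\le R\le\Rc\,,\\
E_{\rm sp}(R,A)\,,&\Rc\le R\le C\,,
\end{cases}
\end{equation}
and}
\begin{equation}\label{t1b}
E(R,A)\le\frac{A(1-\tau_R)}4+\ln(1+2t_R)-R\,,\qquad 0\le R\le\oR_1\,.
\end{equation}

\medskip

For large $A$ more is true. Let $\overline t_2\approx0.061176$ be the
root of
$$
\ln\frac{1+t}t=\frac1{2\sqrt{t(1+t)}}+\frac1{1+2t}\,,
$$
and set
$$
\begin{gathered}
\oR_2=R(\overline t_2)\,,\qquad \ot_2=\tau(\overline t_2)\,,\qquad
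a=(1-\ot_2)e^{2\oR_2}\approx0.8717\,,\qquad
\oR_3=\Rc+\frac12\ln a\,.
\end{gathered}
$$
Let $A_0\approx2.288$ be the value of $A$ for which $\ot_1=\ot_2$.

\medskip

{T h e o r e m\; 2} \cite{Bur07}. {\it Let $A>A_0$. Then}
(\ref{t1a}) {\it holds with $\oR_3$ in place of $\oR_1$, and}
\begin{equation}\label{t2}
E(R,A)\le\begin{cases}
\frac14A(1-\tau_R)+\ln(1+2t_R)-R\,,&0<R\le\oR_2\,,\\[1mm]
\frac14Aae^{-2R}-\frac12\ln(2-ae^{-2R})-\frac12\ln a\,,
&\oR_2\le R\le\oR_3\,.
\end{cases}
\end{equation}

\medskip

We give a new proof of both theorems. The obstacle is best described
in terms of the union bound
$$
U=\frac1M\sum_{i\ne j}e^{-\|\x_i-\x_j\|^2/8}
=\frac1M\sum_{i\ne j}e^{-An(1-\rho_{ij})/4}\,,\qquad
\rho_{ij}=\frac{(\x_i,\x_j)}{An}\,.
$$
Linear programming shows that $U$ cannot be very small. But $U$ bounds
the error probability from above, and to reverse this inequality one
has to control outputs that lie close to many codewords at once. In
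\cite{ABL,Bur00,BM,BHL} this is done by estimating pairwise
intersections of error events. In \cite{Bur07} the inner products are
quantized, a dominant value is selected, the outputs covered by pairs
with other values are removed, and the remaining multiplicity is
bounded by a packing argument.

We do not bound the multiplicity at all. We choose a pair of codewords
with probability proportional to its term in $U$, and add noise to the
midpoint. If the decoder returns a member of the pair with appreciable
probability, the union bound is tight. If it does not, Stam's
inequality shows that the error exponent is at most $\Ec$. For the
maximal error probability $P_{\max}$ of any code this gives
\begin{equation}\label{key}
P_{\max}\ge e^{-o(n)}\min\{U,\,e^{-n\Ec}\}\,.
\end{equation}
The second term costs nothing, since the bounds to be proved for
$R\le\Rc$ are all at least $\Ec$.

We then bound $U$ directly, using only the value and the slope of a
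polynomial at one point. The spectrum theorem of \cite{ABL}, with the
asymptotics of Jacobi polynomials behind it, is therefore not needed.
Nor is the straight-line bound of \cite{SGB}. Besides Shannon's results
(\ref{sh1}) and (\ref{sh2}), we quote only Stam's inequality and
textbook properties of Gegenbauer polynomials.

\medskip

{\it Remark} 1. Some second term in (\ref{key}) is necessary. If
$e^{Rn}$ codewords, $R>0$, lie within distance $2\sqrt{Rn}$ of each
other, then $U\ge(M-1)e^{-Rn/2}$ is exponentially large. Proposition 3
of \cite{Bur07} amounts to $P_{\rm e}\ge e^{-o(n)}U$ with no
hypothesis on the code, so it cannot hold in that generality.
Inequality (\ref{key}) takes its place here. For the binary symmetric
channel the corresponding step was revised in \cite{Bur15}.

{\it Remark} 2. Several ingredients are borrowed. The geometric mean
of two output densities goes back to \cite{SGB}, and its typical
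outputs are the ones used in \cite[\S\,3]{Bur07}. Inequality
(\ref{cs}) is an averaged form of Rankin's argument \cite{Ran};
cf.\ \cite[Lemma 1]{Bur07}. The change of measure in lemma 3 is
Haroutunian's \cite{Har}. Gaussian isoperimetry, a relative of Stam's
inequality, was applied to decoding errors by Tillich and Z\'emor
\cite{TZ}. The polynomial in lemma 4 is a variant of those in
\cite{MRRW,KL}, and its use for counting neighbors follows \cite{ABL}.
The passage to caps follows \cite{KL,BHL,Bur07}; for lifting points to
a hemisphere cf.\ \cite{KL,CZ}. We have not found (\ref{key}) in the
literature.

\medskip

Inequality (\ref{key}) is proved in \S\,2 and the lower bound for $U$
in \S\,3. Theorems 1 and 2 follow by substitution in \S\,4 and \S\,5.
Three elementary computations are left to the Appendix.

\sect{\S\;2. Union bound and error probability}

We shall use the functions
$$
L(\rho)=-\frac12\ln(1-\rho^2)\,,\qquad
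G(\rho)=\frac{A(1-\rho)}4+L(\rho)\,,\qquad |\rho|<1\,,
$$
and the identities (see Appendix)
\begin{equation}\label{id}
L'(\ot_1)=\frac{\ot_1}{1-\ot_1^2}=\frac A4\,,\quad
e^{-2\Rc}=1-\ot_1\,,\quad
\Ec=\frac{A(1-\ot_1)}4-\frac12\ln(1+\ot_1)\,.
\end{equation}
Since $G$ is convex, they imply
\begin{equation}\label{minG}
\min_\rho G(\rho)=G(\ot_1)=\Ec+\Rc\,.
\end{equation}

Let $\varphi$ be the standard Gaussian density on $\mathbb{R}^n$, and
let $p_i(\y)=\varphi(\y-\x_i)$. The maximum likelihood decision
$\psi(\y)$ is the least index $i$ that maximizes $p_i(\y)$. Put
$$
P_{\max}=\max_i\int\limits_{\psi(\y)\ne i}p_i(\y)\,d\y\,.
$$

{P r o p o s i t i o n \,1}. {\it For any $A>0$, $\varepsilon>0$ and
$n\ge n_0(A,\varepsilon)$, every code satisfies}
$$
P_{\max}\ge e^{-\varepsilon n}\min\{U,\,e^{-n\Ec}\}\,.
$$

For the proof, draw an ordered pair of distinct indices $(I,J)$ with
probabilities $e^{-\|\x_i-\x_j\|^2/8}/(MU)$, and put
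$$
\Y=\frac{\x_I+\x_J}2+\Z\,,
$$
where $\Z$ is standard Gaussian and independent of $(I,J)$. Completing
the square shows that $(I,J,\Y)$ has the density
\begin{equation}\label{law}
\frac{\sqrt{p_i(\y)p_j(\y)}}{MU}\,,\qquad i\ne j\,,
\end{equation}
which is symmetric in $i,j$. Let $\hx=\E[\x_J\mid I,\Y]$, and define
three numbers:
$$
\delta=\PP\{\psi(\Y)=I\}=\PP\{\psi(\Y)=J\}\,,\qquad
\rho=\frac{\E(\x_I,\x_J)}{An}\,,\qquad
\gamma=\frac{\E\|\hx\|^2}{An}\,.
$$
The first lemma says that $\delta$ is small when the union bound is
not tight.

\medskip

{L e m m a \,1}. {\it For every $b>0$ we have
$\delta\le e^bP_{\max}/U+An/b^2$.}

\medskip

{P r o o f}. The variable $\ln[p_J(\Y)/p_I(\Y)]=(\Z,\x_J-\x_I)$ has
second moment at most $4An$. So it exceeds $2b$ with probability at
most $An/b^2$. When it does not, $\sqrt{p_Ip_J}\le e^bp_I$. Hence by
(\ref{law})
$$
\PP\{\psi(\Y)=J\}\le\frac{An}{b^2}+\frac{e^b}{MU}\sum_i\sum_{j\ne i}
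\ \int\limits_{\psi(\y)=j}p_i(\y)\,d\y
\le\frac{An}{b^2}+\frac{e^bP_{\max}}U\,.\qquad\blacktriangle
$$

{L e m m a \,2}. {\it We have $\rho\le\gamma\le\rho+8\delta$ and}
\begin{equation}\label{cs}
\frac{A(1+\rho)^2}4\le\gamma\left[1+\frac{A(1+\rho)}2\right].
\end{equation}

{P r o o f}. Put $w_i=\sqrt{p_i(\Y)}\big/\sum_l\sqrt{p_l(\Y)}$ and
$\mm=\sum_iw_i\x_i$. By (\ref{law}), given $I$ and $\Y$, the index $J$
takes a value $j\ne I$ with probability $w_j/(1-w_I)$. Thus
$\mm=w_I\x_I+(1-w_I)\hx$, that is, $\hx-\mm=w_I(\hx-\x_I)$. As $\mm$
depends on $\Y$ only, symmetry gives
$\E(\hx-\x_I,\mm)=\E(\x_J-\x_I,\mm)=0$. Therefore
$$
An(\gamma-\rho)=\E(\hx-\x_I,\hx)=\E(\hx-\x_I,\hx-\mm)
=\E\,w_I\|\hx-\x_I\|^2\,,
$$
and this lies between $0$ and $4An\,\E w_I$. Whenever
$\psi(\Y)\ne I$ we have
$$
w_I\le w_{\psi(\Y)}\le\PP\{J=\psi(\Y)\mid I,\Y\}\,.
$$
Hence $\E w_I\le2\delta$, which proves the first claim.

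Formula (\ref{cs}) is the Cauchy--Schwarz inequality
$[\E(\hx,\Y)]^2\le\E\|\hx\|^2\,\E\|\Y\|^2$, because
$$
\E(\hx,\Y)=\E(\x_J,\Y)=\frac{An(1+\rho)}2\,,\qquad
\E\|\Y\|^2=n+\frac{An(1+\rho)}2\,.\qquad\blacktriangle
$$

For a density $q$ on $\mathbb{R}^n$ let $h(q)=-\int q\ln q$ be its
entropy and $\Phi(q)=\int q\,\|\nabla\ln q\|^2$ its Fisher
information. {\it Stam's inequality} (\cite{Stam}; see \cite{DCT} for
dimension $n$) states that if $q$ is smooth and positive, with finite
second moment and finite $\Phi(q)$, then
\begin{equation}\label{stam}
h(q)\ge\frac n2\ln(2\pi e)-\frac n2\ln\frac{\Phi(q)}n\,.
\end{equation}
We apply it only to finite mixtures of translates of $\varphi$.

\medskip

{L e m m a \,3}. {\it Every code satisfies}
$$
(1-\delta)\ln\frac1{P_{\max}}\le\frac{An(1-\rho)}4+
\frac n2\ln\left[1-\frac{A(1-\gamma)}4\right]+\ln2\,.
$$

{P r o o f}. Let $q_i$ be the density of $\Y$ given $I=i$.
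Differentiating this mixture gives
$\nabla\ln q_I(\Y)=-\E[\Z\mid I,\Y]$. Also
$\Z-\E[\Z\mid I,\Y]=(\hx-\x_J)/2$. By orthogonality,
$$
\E\,\Phi(q_I)=\E\|\Z\|^2-\frac14\E\|\x_J-\hx\|^2
=n\left[1-\frac{A(1-\gamma)}4\right].
$$
Compare the law of $(I,\Y)$ with the law under which $I$ has the same
distribution and $\Y$ is the channel output for the input $\x_I$. The
divergence of the first law from the second is
$$
D=\E\ln\frac{q_I(\Y)}{p_I(\Y)}
=\frac12\E\|\Y-\x_I\|^2+\frac n2\ln(2\pi)-\E\,h(q_I)\,.
$$
Here $\E\|\Y-\x_I\|^2=n+An(1-\rho)/2$. So (\ref{stam}) and Jensen's
inequality give
$$
D\le\frac{An(1-\rho)}4+\frac n2\ln\left[1-\frac{A(1-\gamma)}4\right].
$$
The event $\{\psi(\Y)\ne I\}$ has probability $1-\delta$ under the
first law, and some probability $\beta\le P_{\max}$ under the second.
By the log-sum inequality,
$$
D\ge(1-\delta)\ln\frac{1-\delta}\beta+\delta\ln\frac\delta{1-\beta}
\ge(1-\delta)\ln\frac1{P_{\max}}-\ln2\,.\qquad\blacktriangle
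$$

{P r o o f \, o f \, p r o p o s i t i o n \,1}. Suppose that the
claim fails for a sequence of codes with $n\to\infty$. Then
$P_{\max}<e^{-\varepsilon n}U$, and lemma 1 with $b=\varepsilon n/2$
gives $\delta\to0$. By lemma 2, along a subsequence $\rho$ and
$\gamma$ have a common limit $\rho_*\in[0,1]$. In the limit (\ref{cs})
becomes $A(1-\rho_*^2)/4\le\rho_*$, so $\rho_*\ge\ot_1$ by (\ref{id}).
Consequently
$$
u:=\frac{A(1-\rho_*)}4\le\frac{A(1-\ot_1)}4
=\frac{\ot_1}{1+\ot_1}<\frac12\,.
$$
The function $u+\frac12\ln(1-u)$ increases on $[0,1/2]$. Hence lemma 3
yields, along the subsequence,
$$
\limsup\frac1n\ln\frac1{P_{\max}}\le u+\frac12\ln(1-u)
\le\frac{A(1-\ot_1)}4-\frac12\ln(1+\ot_1)=\Ec\,.
$$
This contradicts $P_{\max}<e^{-n(\Ec+\varepsilon)}$. \fin

\sect{\S\;3. Lower bound for the sum $U$}

Let $\mu$ be the distribution of one coordinate of a uniform point of
$S^{n-1}$. Its density is proportional to $(1-\rho^2)^{(n-3)/2}$, so
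\begin{equation}\label{cap}
\mu[c,1]=e^{-nL(c)+o(n)}
\end{equation}
uniformly for $c$ in compact subsets of $[0,1)$. Let
$Q_0=1,Q_1,\ldots$ be the orthonormal (Gegenbauer) polynomials of
$\mu$, with positive leading coefficients. We need the following
classical facts \cite{AAR,KL}.

(a) The kernels $Q_j((\uu,\vv))$ on $S^{n-1}$ are positive
semidefinite. Each product $Q_iQ_j$ is a nonnegative combination of
the $Q_l$.

(b) $Q_j(1)^2$ is the dimension of the space of spherical harmonics of
degree $j$. Hence
$\sum_{j<k}Q_j(1)^2\le\binom{n+k}k\le e^{nR(k/n)}$.

(c) $(1-\rho^2)Q_k''-(n-1)\rho\,Q_k'+k(k+n-2)Q_k=0$.

(d) The zeros of $Q_k$ are real and simple. If $\zeta$ is the largest,
then $Q_k(\rho)/(\rho-\zeta)$ is a positive combination of
$Q_0,\ldots,Q_{k-1}$ (the Christoffel--Darboux formula).

(e) If $k/n\to t>0$ as $n\to\infty$, then $\zeta\to\tau(t)$ (the short
proof is recalled in the Appendix).

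\medskip

{L e m m a \,4}. {\it Let $r>0$ and $\tau=\tau_r$. There are positive
numbers $\eta_n\to0$, depending only on $r$, such that for large $n$
any $N\ge0$ points $\uu_1,\ldots,\uu_N\in S^{n-1}$ satisfy
\begin{equation}\label{lp}
\sum_{i\ne j}F((\uu_i,\uu_j))\ge N^2-Ne^{n(r+\eta_n)}\,,
\end{equation}
where $F$ is the nondecreasing function}
$$
F(\rho)=\begin{cases}
\exp\{n[L(\tau)+L'(\tau)(\rho-\tau)+\eta_n]\}\,,&\rho\ge\tau-\eta_n\,,\\
0\,,&\rho<\tau-\eta_n\,.
\end{cases}
$$

{P r o o f}. Take $k=\lceil t_rn\rceil$, and let
$\zeta>\zeta_2>\ldots>\zeta_k$ be the zeros of $Q_k$. Let $K$ be the
positive multiple of $Q_k(\rho)/(\rho-\zeta)$ with $\int K^2d\mu=1$.
By (c),
$$
\lambda:=\sum_{j=2}^k\frac1{\zeta-\zeta_j}=\frac{K'(\zeta)}{K(\zeta)}
=\frac{Q_k''(\zeta)}{2Q_k'(\zeta)}=\frac{n-1}2\,L'(\zeta)\,.
$$
Consider the polynomial
$$
f(\rho)=[1+\lambda(\rho-\zeta)]K(\rho)^2\,.
$$
It is the sum of $K^2$ and a positive multiple of $KQ_k$. By (a) and
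(d) it is a nonnegative combination of the $Q_l$. The coefficient of
$Q_0$ is $1$, since $K$ is orthogonal to $Q_k$. So (a) gives
\begin{equation}\label{dels}
\sum_{i\ne j}f((\uu_i,\uu_j))\ge N^2-Nf(1)\,.
\end{equation}
By the Cauchy--Schwarz inequality and (b),
$f(1)\le(1+\lambda)\sum_{j<k}Q_j(1)^2\le e^{rn+o(n)}$.

It remains to check that $f\le F$ on $[-1,1]$. For
$\rho<\zeta-1/\lambda$ we have $f(\rho)\le0$. For
$\rho\ge\zeta-1/\lambda$ all factors in the next product are
nonnegative, and so
$$
0\le\frac{K(\rho)}{K(\zeta)}
=\prod_{j=2}^k\left(1+\frac{\rho-\zeta}{\zeta-\zeta_j}\right)
\le e^{\lambda(\rho-\zeta)}\,.
$$
The product is at least $1$ on $[\zeta,1]$, whence
$K(\zeta)^2\mu[\zeta,1]\le\int K^2d\mu=1$. Therefore
$$
f(\rho)\le\frac{1+\lambda}{\mu[\zeta,1]}\,e^{2\lambda(\rho-\zeta)}\,,
\qquad\zeta-1/\lambda\le\rho\le1\,.
$$
By (e), $\zeta\to\tau$ and $2\lambda/n\to L'(\tau)$. Together with
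(\ref{cap}) this gives $f\le F$ for suitable $\eta_n\to0$, and
(\ref{lp}) follows from (\ref{dels}). \fin

\medskip

We apply the lemma to the part of a code that falls into a random cap.

\medskip

{P r o p o s i t i o n \,2}. {\it Suppose that
\begin{equation}\label{adm}
0<s\le1\,,\qquad 0<r\le R+\frac12\ln s\,,\qquad
\sigma:=1-s(1-\tau_r)\le\ot_1\,.
\end{equation}
Then every sequence of codes with $M=e^{Rn+o(n)}$ satisfies}
$$
\limsup_{n\to\infty}\frac1n\ln\frac1U\le G(\sigma)-R\,.
$$

{P r o o f}. Since $\sigma$ is continuous and increasing in $r$, we may
assume that $r<R+\frac12\ln s$. Write $\tau=\tau_r$,
$\uu_i=\x_i/\sqrt{An}$ and
$$
\ell(\rho)=1-\frac{1-\rho}s=\tau+\frac{\rho-\sigma}s\,.
$$
Choose $\vv$ uniformly on $S^{n-1}$. Let $N$ be the number of points
$\uu_i$ in the cap $T=\{\uu\in S^{n-1}:(\uu,\vv)\ge\sqrt{1-s}\}$. By
(\ref{cap}), $\E N=Ms^{n/2}e^{o(n)}$, which is exponentially larger
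than $e^{rn}$.

Map $T$ into $S^{n-1}$ by
$$
\uu=c\vv+\uu^\perp\ \longmapsto\
\uu'=\frac{\sqrt{c^2-1+s}\;\vv+\uu^\perp}{\sqrt s}\,,\qquad
c=(\uu,\vv)\,.
$$
The derivative of $\sqrt{c^2-1+s}$ in $c$ is at least $1$. So the map
multiplies distances by at least $1/\sqrt s$, that is,
$(\uu_i',\uu_j')\le\ell(\rho_{ij})$. Apply (\ref{lp}) to the $N$
images and average over $\vv$. Since $F$ is nondecreasing and
$\E N^2\ge(\E N)^2$, we get
\begin{equation}\label{av}
\sum_{i\ne j}\PP\{\uu_i,\uu_j\in T\}\,F(\ell(\rho_{ij}))
\ge M^2s^ne^{o(n)}\,.
\end{equation}

Only pairs with $\rho_{ij}\ge\sigma-\eta_n$ contribute to this sum,
and the estimates below are uniform over such pairs. If
$\uu_i,\uu_j\in T$, then $(\uu_i+\uu_j,\vv)\ge2\sqrt{1-s}$, where
$\|\uu_i+\uu_j\|^2=2(1+\rho_{ij})$. By (\ref{cap}) this has
probability $e^{nH(\rho_{ij})+o(n)}$, with
$$
H(\rho)=\frac12\ln\left[1-\frac{2(1-s)}{1+\rho}\right]
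=\frac12\ln\frac{s(1+\ell(\rho))}{1+\rho}\,.
$$
The function $H$ is finite and concave on a neighborhood of
$[\sigma,1]$. For $\rho<1$ it equals $\ln s+L(\rho)-L(\ell(\rho))$.
Bounding it by its tangent at $\sigma$, we obtain
$$
H(\rho)+L(\tau)+L'(\tau)(\ell(\rho)-\tau)
\le\ln s+L(\sigma)+L'(\sigma)(\rho-\sigma)\,.
$$
Finally, $0\le L'(\sigma)\le L'(\ot_1)=A/4$. So each term of
(\ref{av}) is at most
$$
s^n\exp\left\{nL(\sigma)+\frac{An(\rho_{ij}-\sigma)}4+o(n)\right\}
=s^ne^{nG(\sigma)+o(n)}\,e^{-An(1-\rho_{ij})/4}\,.
$$
Summation gives $MUe^{nG(\sigma)+o(n)}\ge M^2$. \fin

\sect{\S\;4. Proof of theorem 1}

{P r o p o s i t i o n \,3}. {\it If $0<R\le\Rc$ and $r,s,\sigma$
satisfy} (\ref{adm}), {\it then $E(R,A)\le G(\sigma)-R$.}

\medskip

{P r o o f}. Take any sequence of codes with $M=\lceil e^{Rn}\rceil$,
and let $P_{\rm e}$ be the average error probability of maximum
likelihood decoding. At least half of the codewords have conditional
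error probability at most $2P_{\rm e}$. Keep only these. Their decoding
regions can only grow, so the new code has $P_{\max}\le2P_{\rm e}$.
Propositions 1 and 2, applied to the new codes, give
$$
E(R,A)\le\max\{G(\sigma)-R,\ \Ec\}\,.
$$
By (\ref{minG}) and $R\le\Rc$, the first term is at least the second.
\fin

\medskip

The rates in the two theorems lie in the range of proposition 3,
because (see Appendix)
\begin{equation}\label{order}
\oR_1<\Rc\,,\qquad\oR_3<\Rc\,.
\end{equation}

For $0<R\le\oR_1$ take $s=1$ and $r=R$. Then $\sigma=\tau_R\le\ot_1$
and $L(\tau_R)=\ln(1+2t_R)$, so proposition 3 gives (\ref{t1b}).

For $\oR_1\le R\le\Rc$ take $s=1$ and $r=\oR_1$. Then $\sigma=\ot_1$,
and by (\ref{minG}) the bound of proposition 3 coincides with the lower
bound (\ref{sh2}).

The cases $R=0$ and $\Rc\le R\le C$ are contained in (\ref{sh1}). \fin

\sect{\S\;5. Proof of theorem 2}

Since $\ot_1$ increases with $A$, the condition $A>A_0$ means that
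$\ot_2<\ot_1$. Hence $\oR_2<\oR_1$, and the first line of (\ref{t2}) is
a case of (\ref{t1b}). Also, by (\ref{id}),
$$
\oR_3-\oR_2=\frac12\ln\frac{1-\ot_2}{1-\ot_1}>0\,.
$$
For $\oR_2\le R\le\Rc$ put $R'=\min\{R,\oR_3\}$, and take $r=\oR_2$ and
$s=e^{2(\oR_2-R')}$. Then
$$
1-\sigma=ae^{-2R'}\ge ae^{-2\oR_3}=1-\ot_1\,,
$$
so (\ref{adm}) holds and proposition 3 applies. If $R\le\oR_3$, then
$1-\sigma=ae^{-2R}$, and $G(\sigma)-R$ is the second line of
(\ref{t2}). If $R\ge\oR_3$, then $\sigma=\ot_1$, and the bound again
coincides with (\ref{sh2}). The range $\Rc\le R\le C$ is covered by
(\ref{sh1}). \fin

\bigskip

\hfill{\large\sl APPENDIX}

\medskip

{P r o o f \, o f \, f o r m u l a s \,(\ref{id}).} Write $\tau=\ot_1$
and $S=\sqrt{A^2+4}$. Then $\tau=(S-2)/A$ is the positive root of
$A(1-\tau^2)=4\tau$, and $(1-\tau)(2+A+S)=[(A+2)^2-S^2]/A=4$. These are
the first two identities. At $R=\Rc$ they give
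$$
B=A\tau=\frac{4\tau^2}{1-\tau^2}\,,\qquad
g=\sqrt{\frac{1+\tau}{1-\tau}}\,,\qquad
g\sqrt B=\frac{2\tau}{1-\tau}=\frac{A(1+\tau)}2\,.
$$
Substitution in $E_{\rm sp}$ gives the third. \fin

\medskip

{P r o o f \, o f \, p r o p e r t y \,(e).} The three-term recurrence
is
$$
\rho\,Q_j=\alpha_{j+1}Q_{j+1}+\alpha_jQ_{j-1}\,,\qquad
4\alpha_j^2=1-\frac{(n-2)(n-4)}{(2j+n-2)(2j+n-4)}\,,
$$
and the $\alpha_j$ increase with $j$ when $n>4$. Thus $\zeta$ is the
largest eigenvalue of the symmetric tridiagonal matrix with zero
diagonal and off-diagonal entries $\alpha_1,\ldots,\alpha_{k-1}$. The
row sums give $\zeta\le2\alpha_k$. The Rayleigh quotient of the
indicator of the last $l$ coordinates gives
$\zeta\ge2(1-1/l)\alpha_{k-l}$. With $l=\lceil\sqrt n\,\rceil$ both
bounds tend to $\sqrt{1-(1+2t)^{-2}}=\tau(t)$. \fin

\medskip

{P r o o f \, o f \, f o r m u l a s \,(\ref{order}).} In view of
(\ref{id}), both are cases of the inequality
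$R(t)+\frac12\ln(1-\tau(t))<0$, $t>0$. With $x=\sqrt{t/(1+t)}\in(0,1)$,
its left-hand side equals
$$
\frac{2x^2\ln(1/x)}{1-x^2}-\left[\ln(1+x)+\frac12\ln(1+x^2)\right].
$$
The fraction is at most $x$, since $2\ln(1/x)\le1/x-x$. The bracket
exceeds $x$, since it vanishes at $0$ and its derivative
$1/(1+x)+x/(1+x^2)$ exceeds $1$ on $(0,1)$. \fin

\end{document}
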